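\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}

\title{Checking a Single Loss:\\ A Short Proof of Risk Equivalence for Rank Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank Pruning learns from randomly flipped binary labels by discarding the least convincing examples in each observed class and reweighting the rest. Northcutt, Wu and Chuang showed that, given the noise rates and a score that ranks every true positive above every true negative, its expected risk equals the clean risk for every classifier and every bounded loss. We give a proof with one displayed identity. Within each class the bias of pruning has a fixed sign, so it is enough to check a constant loss, and for that loss the claim is just the prescribed amount of pruning. The proof never locates a threshold and needs no separate treatment of ties. Without separation, the same identity bounds the bias of a $[0,1]$-valued loss by $\sqrt{\alpha}$, where $\alpha$ is the probability that a positive--negative pair is misranked or tied. We also give a short derivation of the consistency and robustness of the noise rate estimators.
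\end{abstract}

\section{Introduction}

Imagine a cook holding an opaque jar in which oil floats on water. She knows how much water there is, and drains exactly that volume through a tap at the bottom. Two things could go wrong: some water could remain, or some oil could be lost. They cannot both happen, because oil does not flow until the water is gone. Yet the two errors have equal volume, because she drained the right amount. So neither happens, and she knows this without ever seeing where the liquids meet.

We apply this reasoning to $\tilde P\tilde N$ learning, that is, binary classification in which both the observed positive set $\tilde P$ and the observed negative set $\tilde N$ contain flipped labels. The Rank Pruning algorithm of \citet{nwc} orders each set by a score, removes a calculated fraction from its less convincing end, and reweights what is left. Their main result (their Theorem~5) says that if the score separates the true classes and the noise rates are correct, the resulting risk is exactly the risk under clean labels. It is Theorem~\ref{thm:main} below. Our proof, in Appendix~\ref{app:main}, uses only the definitions of the noise model and of the algorithm.

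\subsection{Related Work}

The closest arguments come from positive-unlabeled ($PU$) learning and from $\tilde P\tilde N$ learning.

\subsubsection{$PU$ Learning}

In $PU$ learning only one of the observed sets is contaminated. \citet{elkan} use the fact that the labeled positives are a uniform subsample of all positives, which is also the reason for the class weights in Rank Pruning. The CVIR objective of \citet{garg} discards a prescribed top fraction of the unlabeled data, and they justify it for separable classes. It is a one-sided relative of the procedure studied here. They also estimate the mixture proportion from a high-scoring bin, with a bias governed by the impurity of that bin.

\subsubsection{$\tilde P\tilde N$ Learning}

\citet{scott} treat each observed class as a mixture of the two true classes, a view we adopt in Eq.~\eqref{eq:mix}. \citet{natarajan} and \citet{liu} recover the clean risk through a corrected loss and through importance weights, respectively. Their identities concern different losses, which involve no pruning.

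The only earlier proof of Theorem~\ref{thm:main} that we know is that of \citet[Appendix A.5]{nwc}, whose work is presented again in \citet[Chapter 8]{wu}. That proof is elementary. It first determines the surviving sets and then evaluates the risk on them. We work directly with the difference of the two risks, which removes the steps listed in Table~\ref{tab}. Confident Learning \citep{cl} extends the method to many classes, but its theory addresses threshold-based counts rather than the risk after pruning by rank. \citet{dejuan} give finite-sample guarantees for noise rates estimated from label frequencies in a selected set. The population formula in Theorem~\ref{thm:noise} reflects the same dependence on impurity found there and in \citet{garg}.

\begin{table}[ht]
\centering\small
\caption{The two proofs of risk equivalence. Both use the noise model, and both evaluate the pruned mass.}
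\label{tab}
\begin{tabular}{ll}
\toprule
\citet{nwc} & This paper\\
\midrule
Describe four cells, their laws and their proportions & One mixture identity\\
Choose a number strictly between the two score ranges & Not needed\\
Identify the surviving sets from order statistics & One of two terms vanishes\\
Evaluate the risk of a general loss on those sets & Check a constant loss\\
\bottomrule
\end{tabular}
\end{table}

Our tools are classical. Describing a selection by a $[0,1]$-valued function with a prescribed mean is the device of randomized tests in Neyman--Pearson theory \citep{lehmann}, and weighting by inverse retention probability goes back to \citet{ht}.

\subsection{Contributions}

In this paper, we:
\begin{itemize}
\item Prove risk equivalence by reducing all bounded losses to a constant one, with no assumption of a gap between the classes or of distinct scores.
\item Rederive the consistency and robustness of the noise rate estimators from one conditional expectation.
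\item Obtain, from the identity used for the main theorem, a bound on the bias of Rank Pruning for an arbitrary score.
\end{itemize}

\section{Framing the $\tilde P\tilde N$ Learning Problem}

Let $x$ be a random example, $y\in\{0,1\}$ its hidden label and $s\in\{0,1\}$ its observed label. Like \citet{nwc}, we work with infinitely many examples, so that fractions are probabilities and the score $g(x)\in[0,1]$ is a fixed function. All sets and functions are measurable. Positive examples lie in a set $P$ and negative examples in a set $N$. Write $p_{yi}=\Pr(y=i)>0$ and $p_{si}=\Pr(s=i)$, and abbreviate $E[h(x)\mathbf 1_A]$ to $E[h;A]$.

A label $y=i$ is flipped with probability $\rho_i$ regardless of $x$, and $\kappa:=1-\rho_0-\rho_1>0$. In other words,
\begin{equation}\label{eq:noise}
\Pr(s=1\mid x,y)=\rho_0+\kappa y .
\end{equation}
Multiplying by a bounded function $h(x)$ and taking expectations gives
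\begin{equation}\label{eq:mix}
E[h;s=1]=(1-\rho_1)\,E[h;y=1]+\rho_0\,E[h;y=0],
\end{equation}
and the case $h=1$ reads
\begin{equation}\label{eq:prior}
p_{s1}=(1-\rho_1)p_{y1}+\rho_0p_{y0}=1-\rho_1-\kappa p_{y0}.
\end{equation}

We use three of the conditions named by \citet{nwc}, listed from strongest to weakest.

\smallskip
\noindent\textbf{Ideal Condition}: $x$ determines $y$ and $g(x)=\Pr(s=1\mid x)$. By Eq.~\eqref{eq:noise}, $g=1-\rho_1$ on $P$ and $g=\rho_0$ on $N$.

\noindent\textbf{Range Separability Condition}: $g(x)>g(x')$ whenever $x\in P$ and $x'\in N$.

\noindent\textbf{Unassuming Condition}: $g$ is arbitrary, and $P$ and $N$ may overlap.

\smallskip
The model, these conditions and the definitions below are unchanged if we exchange the names of the two labels and replace $g$ by $1-g$. We therefore argue for label $1$ and obtain label $0$ \emph{by symmetry}.

\section{Rank Pruning}

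Section~\ref{sec:noise} treats the noise rate estimators, Section~\ref{sec:alg} defines the pruning step, and Sections~\ref{sec:risk} and~\ref{sec:auc} evaluate its risk. The estimators and the algorithm are those of \citet{nwc}. Proofs are collected in Appendix~\ref{app}.

\subsection{Noise Rate Estimation}\label{sec:noise}

Put $LB=E[g(x)\mid s=1]$ and $UB=E[g(x)\mid s=0]$. The \emph{confident counts} estimators are
\[
\hat\rho_1^{conf}=\Pr(s=0\mid g(x)\ge LB),\qquad
\hat\rho_0^{conf}=\Pr(s=1\mid g(x)\le UB).
\]
Both conditioning events have positive probability, since a bounded random variable cannot lie strictly on one side of its mean almost surely.

\begin{theorem}[\citealp{nwc}]\label{thm:noise}
For every $g$,
\begin{equation}\label{eq:conf}
\hat\rho_1^{conf}=\rho_1+\kappa\Pr(y=0\mid g(x)\ge LB),\qquad
\hat\rho_0^{conf}=\rho_0+\kappa\Pr(y=1\mid g(x)\le UB).
\end{equation}
Hence $\hat\rho_1^{conf}=\rho_1$ if $g<LB$ on $N$, and $\hat\rho_0^{conf}=\rho_0$ if $g>UB$ on $P$. An ideal $g$ meets both conditions.
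\end{theorem}

Eq.~\eqref{eq:conf} is the pair of estimator formulas in their Lemma~3, with ratios of counts written as conditional probabilities. (We do not need that lemma's expansions of $LB$ and $UB$.) The second sentence gives their Theorem~4, whose hypotheses amount to $g<LB$ on $N$ and $g>UB$ on $P$. The third gives their Theorem~2.

\subsection{The Pruning Step}\label{sec:alg}

Given estimates $\hat\rho_0,\hat\rho_1$, the algorithm sets
\begin{equation}\label{eq:pi}
\hat\pi_i=\frac{\hat\rho_{1-i}}{p_{si}}\cdot\frac{1-p_{si}-\hat\rho_i}{1-\hat\rho_0-\hat\rho_1},\qquad i=0,1.
\end{equation}
It discards the lowest-scoring fraction $\hat\pi_1$ of $\tilde P=\{s=1\}$ and the highest-scoring fraction $\hat\pi_0$ of $\tilde N=\{s=0\}$.

Let $r_i(x)\in[0,1]$ be the share of the examples at $x$ with observed label $i$ that are kept. To say that the lowest-scoring fraction $\hat\pi_1$ of $\tilde P$ is discarded is to say two things:
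\begin{align}
&\text{if } g(x)>g(x'),\text{ then } r_1(x)=1\text{ or } r_1(x')=0;\tag{Order}\label{order}\\
&E[r_1;s=1]=(1-\hat\pi_1)\,p_{s1}.\tag{Count}\label{count}
\end{align}
The function $r_0$ satisfies the symmetric conditions. Such a rule exists whenever $\hat\pi_1\in[0,1]$: cut at a $\hat\pi_1$-quantile of the score in $\tilde P$, and keep the required share of the examples tied there. Our results hold for every such rule, however it breaks ties.

A kept example with observed label $i$ receives weight $1/(1-\hat\rho_i)$. For a classifier $f$ and a loss $l$, the Rank Pruning risk and the clean risk are therefore
\[
R_{\tilde l,\mathcal D_\rho}(f)=E\left[\frac{r_s(x)}{1-\hat\rho_s}\,l(f(x),s)\right],
\qquad
R_{l,\mathcal D}(f)=E\big[l(f(x),y)\big].
\]

\subsection{Expected Risk Evaluation}\label{sec:risk}

\begin{theorem}[Main theorem; \citealp{nwc}, Theorem 5]\label{thm:main}
Suppose that range separability holds and that $\hat\rho_i=\rho_i$ for $i=0,1$. Then every classifier $f$ and every bounded loss $l$ satisfy
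\[
R_{\tilde l,\mathcal D_\rho}(f)=R_{l,\mathcal D}(f).
\]
\end{theorem}

The proof is the cook's. In each observed class, the bias is the contribution of wrong labels that were kept minus that of correct labels that were lost. By \eqref{order} one of the two is absent, and by \eqref{count} they have equal mass. For an ideal $g$, Theorem~\ref{thm:noise} supplies the correct rates, so the complete algorithm has the clean risk without being given them.

\paragraph{Tied scores.} Our definition of pruning is step (2.1) of Algorithm~1 in \citet{nwc}. They also describe that step as a filter $r_1=\mathbf 1[g\ge k_1]$, where $k_1$ is an order statistic. Every such filter satisfies \eqref{order}, so it is covered whenever it removes the prescribed amount. If it removes any other amount, risk equivalence is false: for $f\equiv0$ and the $0$--$1$ loss, the two risks differ by the quantity $B(1)$ of Appendix~\ref{app:main}, which is then nonzero. The same applies to $r_0$ with $f\equiv1$. Thus \eqref{count} excludes no case in which the conclusion holds.

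\subsection{Expected Risk: Unassuming Case}\label{sec:auc}

Draw $x^+$ and $x^-$ independently from the true positive and true negative classes, and let
\[
\alpha=\Pr\big(g(x^+)\le g(x^-)\big).
\]
When ties have probability zero, $1-\alpha$ is the area under the ROC curve of $g$ for the clean labels.

\begin{theorem}\label{thm:auc}
Suppose that $\hat\rho_i=\rho_i$ for $i=0,1$. For every $g$, every $f$ and every loss with values in $[0,1]$,
\begin{equation}\label{eq:auc}
\big|R_{\tilde l,\mathcal D_\rho}(f)-R_{l,\mathcal D}(f)\big|
\le\left(\sqrt{\frac{\rho_0}{1-\rho_1}}+\sqrt{\frac{\rho_1}{1-\rho_0}}\right)\sqrt{p_{y0}\,p_{y1}\,\alpha}
\le\sqrt\alpha .
\end{equation}
\end{theorem}

Here the two errors still have equal mass, but both may be present. We bound their product, using the familiar observation that the false positive rate times the false negative rate of a threshold is at most the area above the ROC curve. We are not aware of an earlier statement of Theorem~\ref{thm:auc}.

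\section{Examples}

\subsection{Why We Avoid Thresholds}

The original proof chooses a number strictly above all negative scores and strictly below all positive scores. Range separability need not provide one, as $g(N)=[0,\frac12]$ and $g(P)=(\frac12,1]$ show.

Order statistics also need care. Let $g$ be ideal and $\rho_0>0$. The last example due for removal from $\tilde P$ has score $k_1=\rho_0$, which is the smallest score of all, so the filter $g\ge k_1$ removes nothing. Removal by count behaves correctly here. Conditions \eqref{order} and \eqref{count} handle both examples with no extra argument.

\subsection{Sharpness of the Square Root}

Let $\rho_0=\rho_1=\rho\in(0,\frac12)$ and $t\in(0,1)$. Take four points $x_1,\dots,x_4$ with increasing scores, true labels $0,1,0,1$, and probabilities $\frac{1-t}2,\frac t2,\frac t2,\frac{1-t}2$. Then $\alpha=t^2$.

The algorithm removes mass $\rho/2$ from $\tilde P$, namely $\rho(1-t)/2$ at $x_1$ and $\rho t/2$ at $x_2$. The mislabeled mass $\rho t/2$ at $x_3$ survives, and by symmetry the same mislabeled mass survives in $\tilde N$. Under the $0$--$1$ loss, the classifier that returns the true label has clean risk $0$ and Rank Pruning risk $\rho t/(1-\rho)$. This tends to $\sqrt\alpha$ as $\rho\to\frac12$, so no smaller bound depending only on $\alpha$ is possible.

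\section{Discussion}

Risk equivalence rests on two separate facts. The correct noise rates make the two errors of pruning equal in mass, whatever the score. Range separability makes them mutually exclusive, whatever the amount pruned. Keeping these facts apart shortens the proof, and shows that only the second must be replaced when the ranking is imperfect.

Like the original theorems, our statements concern the population and a fixed score. They do not address the sampling error that arises when the score, the rates and the final classifier are all fitted to one finite dataset.

\appendix
\section{Proofs}\label{app}

Each result is recalled before its proof. The proof of the main theorem does not use Theorem~\ref{thm:noise}.

\subsection{Proof of Theorem~\ref{thm:noise}}

\textbf{Theorem~\ref{thm:noise}.} \emph{Eq.~\eqref{eq:conf} holds for every $g$. Hence $\hat\rho_1^{conf}=\rho_1$ if $g<LB$ on $N$, and $\hat\rho_0^{conf}=\rho_0$ if $g>UB$ on $P$. An ideal $g$ meets both conditions.}

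\begin{proof}
By Eq.~\eqref{eq:noise}, $\Pr(s=0\mid x,y)=\rho_1+\kappa(1-y)$. Averaging over the event $g(x)\ge LB$ gives the first formula, whose last term vanishes if $g<LB$ on $N$. If $g$ is ideal, then $g(x)=\rho_0+\kappa y$, so $LB=\rho_0+\kappa(1-\rho_1)p_{y1}/p_{s1}$ exceeds $\rho_0$, the value of $g$ on $N$. The claims for $\hat\rho_0^{conf}$ follow by symmetry.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Theorem~\ref{thm:main}.} \emph{Under range separability, with $\hat\rho_i=\rho_i$ for $i=0,1$, we have $R_{\tilde l,\mathcal D_\rho}(f)=R_{l,\mathcal D}(f)$ for every classifier $f$ and every bounded loss $l$.}

\begin{proof}
For bounded $h$, Eq.~\eqref{eq:mix} applied to $r_1h$ gives
\begin{equation}\label{eq:bias}
B(h):=\frac{E[r_1h;s=1]}{1-\rho_1}-E[h;y=1]
=\underbrace{\frac{\rho_0}{1-\rho_1}E[r_1h;y=0]}_{\text{wrongly kept}}
-\underbrace{E[(1-r_1)h;y=1]}_{\text{wrongly lost}}.
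\end{equation}
By Eqs.~\eqref{eq:prior} and \eqref{eq:pi}, $\hat\pi_1p_{s1}=\rho_0p_{y0}$. So \eqref{count} reads $E[r_1;s=1]=(1-\rho_1)p_{y1}$, that is, $B(1)=0$.

Either $r_1=1$ throughout $P$ or $r_1=0$ throughout $N$, since by range separability an exception in each set would violate \eqref{order}. So one of the two terms on the right of Eq.~\eqref{eq:bias} is zero for all $h$. The other integrates $h$ against a nonnegative weight, whence $|B(h)|\le\sup|h|\cdot|B(1)|=0$.

With $h(x)=l(f(x),1)$, this says that label $1$ contributes equally to the two risks. By symmetry, so does label $0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:auc}}

\textbf{Theorem~\ref{thm:auc}.} \emph{If $\hat\rho_i=\rho_i$ for $i=0,1$, then Eq.~\eqref{eq:auc} holds for every $g$, every $f$ and every loss with values in $[0,1]$.}

\begin{proof}
Neither Eq.~\eqref{eq:bias} nor $B(1)=0$ used range separability. At $h=1$, the two terms on the right of Eq.~\eqref{eq:bias} thus have a common value $\varepsilon$. For $0\le h\le1$ both lie in $[0,\varepsilon]$, so $|B(h)|\le\varepsilon$. Multiplying the two expressions for $\varepsilon$ gives
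\[
\varepsilon^2=\frac{\rho_0}{1-\rho_1}\,p_{y0}\,p_{y1}\,E\big[r_1(x^-)\big(1-r_1(x^+)\big)\big]
\le\frac{\rho_0}{1-\rho_1}\,p_{y0}\,p_{y1}\,\alpha,
\]
because the integrand is at most $1$ and, by \eqref{order}, vanishes when $g(x^+)>g(x^-)$. Take $h(x)=l(f(x),1)$ and add the symmetric bound for label $0$ to obtain the first inequality. The second holds because $\rho_0<1-\rho_1$, $\rho_1<1-\rho_0$ and $p_{y0}\,p_{y1}\le\frac14$.
\end{proof}

\end{document}
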